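# A Short Proof of the Impossibility Theorem for Continuous-Outcome Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Chen studied cost functional based market makers with which traders can buy and sell shares of any interval. They showed that if such a market maker is valid and satisfies Interval Cost Continuity and Domain Consistency, then it cannot have both responsive prices and bounded loss. Their argument rests on two lemmas, one on the payoff of a winning contract and one on its cost. We give a proof of a few lines that needs neither. A trader sells the two intervals on either side of the realized outcome. Both contracts expire worthless, and the proceeds of the sale can be made arbitrarily large. The proof uses neither Domain Consistency nor Responsive Price, so validity and Interval Cost Continuity alone force unbounded loss. This remains true under any minimum interval size that is smaller than the size of the domain.

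**Keywords:** Prediction markets, continuous-outcome events, interval betting, worst case loss.

## 1 Introduction

An automated market maker stands ready to trade contracts on an uncertain event, and pays for the information it collects by losing money to informed traders. When the event has finitely many outcomes, this loss can be capped in advance, as it is in the logarithmic market scoring rule (LMSR) [1]. When the outcome is a real number and traders choose their own intervals, the natural extension of LMSR has no such cap [2].

Gao and Chen [3] showed that the difficulty is not specific to LMSR. Their main result, Theorem 5 of [3], concerns valid market makers that accept bets on intervals of any nonzero size and satisfy *Interval Cost Continuity* and *Domain Consistency*. It states that none of them satisfies both *Responsive Price* and *Bounded Loss*. The argument has three steps. The Binary Contract Lemma uses Domain Consistency to fix the payoff of a winning contract at \$1 per share. The Responsive Price Lemma finds a winning subinterval that costs an arbitrarily small fraction of a given winning interval. Finally, a trader with a fixed budget buys many shares of that subinterval.

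Continuity alone can shorten the last two steps. The first is a more serious obstacle. The model leaves the payoff of a winning contract unspecified, so a proof in which the trader buys a winning contract must first establish how much it pays.

In this paper, we let the trader sell losing contracts instead. Their payoff is zero by definition, so the market maker's loss is just a difference of two values of the cost functional. The proof reduces to one identity and one limit. It uses no lemma of [3], and it removes two axioms from the theorem. Selling also extends Corollary 6 of [3], which permits a minimum interval size below half the size of the domain, to every minimum below the full size.

**Related Work.** The closest work is [3]; we refer throughout to its proceedings version, and we know of no other proof of its theorem. The idea of shrinking an interval around the realized outcome comes from there. So does the idea of imitating a small interval by trades on large ones, which Gao and Chen describe for their corollary. That prices summing to one make costs translation invariant is standard [3,4]. Our contribution is the observation that using only losing contracts makes the analysis of payoffs unnecessary.

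Abernethy, Chen, and Vaughan [5] proved a related result for convex cost functions over finitely many securities: loss is unbounded if some payoff vector lies outside the feasible price region. Bounded loss is attainable in other frameworks. Chen, Ruberry, and Vaughan [6] obtained it for outcomes in $[0,1]$ by admitting market beliefs that have no density. Dudík, Wang, Pennock, and Rothschild [7] designed a multi-resolution interval market whose loss bound is independent of its precision.

## 2 Background

We first recall the familiar finite-outcome fact behind the proof. A cost function based market maker charges $C(\boldsymbol q')-C(\boldsymbol q)$ for moving the vector of outstanding shares from $\boldsymbol q$ to $\boldsymbol q'$. If its prices sum to one, then $C(\boldsymbol q+c\mathbf 1)=C(\boldsymbol q)+c$ [4]. A trader who sells $s$ shares of every outcome other than $i$ therefore receives
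$$
C(\boldsymbol q)-C(\boldsymbol q+s\boldsymbol e_i-s\mathbf 1)=s-\bigl(C(\boldsymbol q+s\boldsymbol e_i)-C(\boldsymbol q)\bigr).
$$
This equals the profit from buying $s$ shares of $i$, provided that $i$ occurs and each share pays \$1. The seller, however, is paid at the time of the trade. If $i$ occurs, the seller keeps the money no matter what a winning share pays.

## 3 The Axiomatic Framework

In this section, we restate the model and the axioms of [3]. We write $\mathbf 1_I$ for the indicator function of an interval $I$.

### 3.1 Cost Functional Based Market Makers

The outcome lies in a domain $(L,U)$ with $-\infty\le L<U\le+\infty$, and its realized value is $x^*$. Our arguments apply whether or not intervals include their finite endpoints. The state of the market is an integrable *quantity function* $q$ on the domain, and trades are priced by a real-valued *cost functional* $C$. On an unbounded domain, a bet on an unbounded interval destroys integrability. Such bets are allowed in [3], so $C$ and its properties are understood to extend to the resulting states.

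A trade of $s\in\mathbb R$ shares of an interval $I\subseteq(L,U)$ moves the state from $q$ to $q'=q+s\mathbf 1_I$. It is a purchase if $s>0$ and a sale if $s<0$. The trader pays $C[q']-C[q]$ and later receives a payoff $o[q,q',x^*]$. This payoff is zero if $q'(x^*)=q(x^*)$. Otherwise it is a nonzero number chosen by the mechanism.

The *price density* $p[q]$ is the functional derivative of $C$ at $q$. As in [3], costs are integrals of prices:
$$
C[q+h]-C[q]=\int_0^1\!\!\int_L^U p[q+th](x)\,h(x)\,dx\,dt. \tag{1}
$$
The market maker is *valid* if every $p[q]$ is nonnegative and has integral $1$. For a valid market maker,
$$
C[q+h]=C[q]+c\quad\text{whenever $h$ equals the constant $c$ outside a finite set,} \tag{2}
$$
because the inner integral in (1) is then $c$ for every $t$.

**Definition 1 (Interval Cost Continuity).** *The condition holds if, for every state $q$, every $s\in\mathbb R$, and every $x$ in the domain, the function*
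$$
\delta\mapsto C[q+s\mathbf 1_{(x-\delta,\,x+\delta)}]
$$
*is continuous for $\delta>0$ and tends to $C[q]$ as $\delta\downarrow0$.*

### 3.2 Desirable Properties

We list all three axioms in order to state the original theorem. Only the third enters our proof.

**Axiom 1 (Responsive Price).** *Let $I$ be a proper subinterval of the domain. If $q'-q$ is zero outside $I$, nonnegative on $I$, and positive on a subinterval of $I$, then $\int_I p[q']>\int_I p[q]$.*

**Axiom 2 (Domain Consistency).** *At every outcome, a trade on the whole domain pays exactly what it cost.*

**Axiom 3 (Bounded Loss).** *There is a constant $B$ such that, for every sequence of interval trades passing through states $q_0,q_1,\dots,q_n$ and every outcome $x^*$, the market maker's loss satisfies*
$$
\sum_{i=1}^n o[q_{i-1},q_i,x^*]-\bigl(C[q_n]-C[q_0]\bigr)\le B.
$$

Here $C[q_n]-C[q_0]$ is the sum of the costs of the $n$ trades.

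## 4 Impossibility Result

In this section, we prove the main theorem and then consider a minimum interval size. The second sentence of the theorem is Theorem 5 of [3].

**Theorem 2 (Impossibility Result).** *A valid market maker that satisfies* Interval Cost Continuity *and accepts trades on intervals of any nonzero size violates* Bounded Loss. *In particular, if it satisfies* Domain Consistency, *it cannot satisfy both* Responsive Price *and* Bounded Loss.

*Proof.* Let $q$ be the initial state. Fix $s>0$ and an outcome $x^*$ with $L<x^*<U$. Let $I=(x^*-\delta,x^*+\delta)$, where $0<\delta<\min(x^*-L,\,U-x^*)$.

A trader sells $s$ shares of $(L,x^*-\delta)$ and then $s$ shares of $(x^*+\delta,U)$. Neither interval contains $x^*$, so both payoffs are zero. The final state $q_2$ equals $q+s\mathbf 1_I-s$, except possibly at the endpoints of these intervals. By (2), the market maker's loss is
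$$
C[q]-C[q_2]=s-\bigl(C[q+s\mathbf 1_I]-C[q]\bigr). \tag{3}
$$
By Interval Cost Continuity, this tends to $s$ as $\delta\downarrow0$. Since $s$ is arbitrary, the loss is unbounded. □

The small interval $I$ is never traded, which suggests that forbidding small intervals does not help. Corollary 6 of [3] treats minimum sizes $z<(U-L)/2$. We can allow every $z<U-L$.

**Corollary 3.** *Let $0<z<U-L$. A valid market maker that satisfies* Interval Cost Continuity *and accepts trades on all intervals of size at least $z$ violates* Bounded Loss.

*Proof.* If the domain is unbounded, choose $x^*$ with $x^*-L>z$ and $U-x^*>z$. For small $\delta$, both sales in the proof of Theorem 2 are permitted.

If the domain is bounded, let $m$ be its midpoint and let $z/2\le r<(U-L)/2$. A trader sells $s>0$ shares of $J=(m-r,m+r)$ at the initial state $q$. At any outcome strictly between $m+r$ and $U$, the payoff is zero and the loss is $C[q]-C[q-s\mathbf 1_J]$. As $r\uparrow(U-L)/2$, Interval Cost Continuity and (2) show that this tends to $C[q]-C[q-s]=s$. Again $s$ is arbitrary. □

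The range of $z$ is the largest possible. If $z=U-L$, only the whole domain can be traded, and a market maker satisfying Domain Consistency loses nothing.

## 5 Discussion and Conclusion

We close by examining the roles of sales and of continuity. Section 4 does not depend on these remarks.

Sales are part of the model of [3]. Its Section 3.1 assigns payoffs to them, its Definition 2 takes $s\in\mathbb R$, and its Bounded Loss axiom places no sign condition on trades. If winning shares are known to pay \$1 each, sales can be avoided. A single purchase of $s$ shares of $I$ then causes exactly the loss on the right side of (3), at a cost that tends to zero with $\delta$. This recovers the fixed-budget trader of [3].

With unrestricted payoffs, Theorem 2 does need sales. On the domain $(0,1)$, let $C[q]=\int_0^1q(x)\,dx$, and let a winning trade of $s$ shares of $(a,b)$ pay $s(b-a)$, which is its cost. This market maker is valid and satisfies Interval Cost Continuity and Domain Consistency, yet no purchase ever makes a profit.

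The contracts in this example do not all pay \$1 per share, so the Binary Contract Lemma of [3] requires some implicit assumption linking the payoffs of different intervals. It suffices, for instance, that the payoffs for successively buying $s$ shares of each piece of a partition add up to the payoff for buying $s$ shares of the domain. Under Domain Consistency, the one winning piece then pays $s$ by (2). Theorem 2 shows that the impossibility result holds as stated, with no such assumption.

Interval Cost Continuity can also be dropped from Theorem 2 if $C$ is finite and valid at *every* integrable function, as the definition in [3] literally requires. Let $f(x)=|x-x^*|^{-1/2}$ for $0<|x-x^*|<1$ and $f(x)=0$ elsewhere, so that $f$ is integrable. If $s\ge1$ and $\delta\le s^{-2}$, then $s\mathbf 1_I\le f$ almost everywhere. Prices are nonnegative, so (1) gives $C[q+s\mathbf 1_I]\le C[q+f]$. The loss (3) is therefore at least
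$$
s-\bigl(C[q+f]-C[q]\bigr),
$$
which is unbounded in $s$. This variant does not cover the continuous-outcome LMSR, whose cost is infinite at some integrable functions. The proof in Section 4 does cover it, since that proof only adds step functions to the initial state.

In conclusion, the impossibility theorem of Gao and Chen follows from three facts: prices integrate to one, short intervals are cheap, and losing contracts pay nothing. Gao and Chen suggest relaxing Responsive Price as a possible route to other desirable properties. For valid market makers that satisfy Interval Cost Continuity and accept both purchases and sales of intervals, no such relaxation can yield bounded loss.
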